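\documentclass[11pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\Lie}{Lie}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Herm}{Herm}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fs}{\mathfrak{s}}
\newcommand{\fsu}{\mathfrak{su}}
\newcommand{\fB}{\mathfrak{B}}
\newcommand{\cN}{\mathcal{N}}
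\newcommand{\cO}{\mathcal{O}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}

\title{\textbf{Gates from a noisy drift via ideal pulses:\\ a threshold and its cost in time}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We ask which gates a finite-dimensional quantum system can perform accurately when its ideal pulses form a connected group $G$ and its drift is perturbed by unknown time-dependent noise, classical or quantum, of fixed strength. Strategies are open-loop and errors are worst-case. If $G$ acts irreducibly and the noise-free system is controllable, we prove that below a positive threshold on the noise amplitude every gate can be performed with arbitrarily small error, uniformly in the size of the bath, provided that a bound is known for each time derivative of the noise. Both hypotheses on the system are necessary. For gates that are not pulses up to a phase, we find two obstructions at every positive noise strength. If only finitely many derivatives of the noise are bounded, the error has a positive floor. If the noise is analytic in a strip, error $\eps$ requires time at least $(1/\eps)^{c\log\log(1/\eps)}$. For connected qubit networks with identical $XYZ$ couplings, single-qubit pulses and analytic noise, we compute the exact threshold for the noise on an edge and show that below it this time bound is optimal up to the value of $c$.
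\end{abstract}

\section{Introduction}
\label{sec:intro}

A strongly controlled quantum system in contact with its environment is modeled by the equation
\begin{equation}
\label{eq:system}
 i\dot U=\Big(H_0\otimes I+E(t)+\sum_j u_j(t)H_j\otimes I\Big)U,\qquad U(0)=I .
\end{equation}
The drift $H_0$ and the finitely many control Hamiltonians $H_j$ are traceless Hermitian matrices of order $n\ge2$, the second tensor factor is a bath, and $E(t)$ is an unknown noise. The controls are unbounded, so the elements of the closed connected group $G\subset SU(n)$ generated by the $e^{-i\theta H_j}$ can be applied instantaneously. These elements are the \textit{pulses}.

Beschastnyi, Patel and Tinoco~\cite{BPT} describe the effective Hamiltonians that pulses produce through the convex hull of the $G$-orbit of $H_0$. They also recover the condition under which pulses decouple the system from every bath~\cite{VKL}, and they observe that a strategy which does so erases the drift together with the noise. Only the gates in $G$ remain. In a qubit network with local controls, this means that no entangling gate survives. The conclusion is unavoidable if nothing is known about the noise, since $E=-H_0$ is then possible. Usually, however, one knows that the noise is weaker than the drift and does not vary arbitrarily fast. This leads to our question:
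\begin{center}
\textit{Which gates can be made arbitrarily accurate at a fixed noise strength,\\ and how long does this take?}
\end{center}

Much is known when $E$ is a constant classical perturbation. Ensemble control gives arbitrary accuracy by polynomial approximation in the unknown parameters~\cite{LK,ABS}. Composite pulses do the same for amplitude errors~\cite{BHC}, with duration logarithmic in the inverse error~\cite{LYC}, and they apply to a two-qubit coupling of unknown strength~\cite{Jones,Hill}. Hao and Bukov~\cite{HB} recently characterized the existence of dynamically corrected gates against static perturbations by the absence of a common symmetry of the controls. These results use the fact that the error is the same throughout the sequence.

For noise with its own dynamics, the results we know of either need more resources or are perturbative. Viola, Lloyd and Knill~\cite{VLK} control a decoupled system with additional switchable Hamiltonians that are known exactly. Dynamically corrected gates~\cite{KV} use bounded controls and can be concatenated to any order~\cite{KLV}, but at fixed noise strength and switching time the resulting error bound is smallest at a finite order and does not tend to zero. The response of composite pulses to time-dependent noise is computed to leading order in~\cite{Kab}, and a general fidelity guarantee, useful when the product of duration and noise strength is small, is given in~\cite{KLR}. Lower bounds are known for pulses with a minimal separation~\cite{KEV} and for the time needed to cancel errors perturbatively~\cite{ZD,BG}. We are not aware of an earlier threshold theorem for~\eqref{eq:system} with time-dependent noise, or of a superpolynomial lower bound on the duration.

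We now state the results. As in~\cite{BPT}, $\fsu(n)$ denotes the traceless Hermitian matrices, with bracket $[A,B]=(AB-BA)/i$ and scalar product $\langle A,B\rangle=\Tr(AB)$. The Lie algebra of $G$ is $\fg$, and $V_0\subset\fsu(n)$ is the subspace fixed by $\Ad_G$. By Schur's lemma, $V_0=\{0\}$ means that $G$ is irreducible on $\C^n$. All norms are operator norms.

\begin{definition}
A \textit{noise} is a smooth map $E:\R\to\fsu(n)\otimes\Herm(\fB)$, where the bath $\fB$ is a Hilbert space of any finite dimension. Given $M_0,M_1,\ldots\in(0,\infty]$, the \textit{noise class} $\cN(M)$ consists of all noises, on all baths, such that
$$
\|E^{(k)}(t)\|\le M_k\qquad\text{for all } t\in\R,\ k\ge0 .
$$
The class is \textit{finitely smooth} if $M_k=\infty$ for all large $k$. It is \textit{smooth} if all $M_k$ are finite, and \textit{analytic} if $M_k=M_0\Lambda^kk!$ with $0<M_0,\Lambda<\infty$.
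\end{definition}

Classical noise is the case $\dim\fB=1$. A bath with its own Hamiltonian gives a noise in the interaction picture, see Section~\ref{sec:autonomous}.

\begin{definition}
A \textit{strategy} consists of integrable controls and finitely many pulses, all fixed in advance. Let $U_E$ be its final propagator under the noise $E$. For a gate $U_*\in SU(n)$ and a set of noises $\cN$, put
$$
\eps(U_*,T)=\inf_{\text{duration}\,\le T}\ \sup_{E\in\cN}\ \min_{W}\ \|U_E-U_*\otimes W\| ,
$$
where the infimum is over strategies and $W$ ranges over the unitaries of the bath. The gate is \textit{protected} if $\eps(U_*,T)\to0$ as $T\to\infty$.
\end{definition}

Our first theorem says that the decoupling condition $V_0=\{0\}$ of~\cite[Theorem~1.3]{BPT} is exactly what a controllable system needs in order to protect all of its gates.

\begin{theorem}
\label{thm:threshold}
The following are equivalent.
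\begin{enumerate}
\item $V_0=\{0\}$ and $\Lie\{H_0,\fg\}=\fsu(n)$.
\item There is $\kappa>0$, depending only on $G$ and $H_0$, such that every gate is protected against every smooth noise class with $M_0\le\kappa$.
\item There is a noise class against which every gate is protected.
\end{enumerate}
If these hold and the class is analytic with $M_0\le\kappa$, then $\eps(U_*,T)\le\exp(-(\log T)^c)$ for some $c>0$ and all large $T$.
\end{theorem}

The threshold does not depend on $M_1,M_2,\dots$, so the noise may be much faster than the drift. The second theorem shows that finitely many derivative bounds would not be enough, and that protection is expensive even for analytic noise.

\begin{theorem}
\label{thm:lower}
Let $G$ and $H_0$ be arbitrary, and suppose that $U_*$ is not a scalar multiple of an element of $G$.
\begin{enumerate}
\item For every finitely smooth class, $\inf_T\eps(U_*,T)>0$.
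\item For every analytic class there is $C$ such that, for all large $T$,
$$
\eps(U_*,T)\ge\exp\Big(-C\,\frac{\log T}{\log\log T}\Big).
$$
\end{enumerate}
Both bounds already hold for the classical noises in the class that have the form $E(t)=b(t)H_0$.
\end{theorem}

So the conclusion of~\cite{BPT} that only pulses survive remains true for arbitrarily weak noise of finite smoothness. For analytic noise, no strategy for a gate outside $G$ (up to phase) has error $T^{-a}$ for large $T$, however small $a>0$ is.

The rate in the second part is attained in the main example of~\cite{BPT}. Let $\Gamma$ be a connected graph on $N\ge2$ qubits, let the controls be all $X_j$ and $Y_j$, and let
\begin{equation}
\label{eq:network}
H_0=\omega\sum_{j=1}^NZ_j+\sum_{j\sim k}(\beta X_jX_k+\gamma Y_jY_k+\delta Z_jZ_k),\qquad J:=|\beta|+|\gamma|+|\delta|>0 .
\end{equation}
Write $\pi_{jk}$ for the orthogonal projection of $\fsu(2^N)$ onto the span $V_{j,k}$ of the Pauli strings with support exactly $\{j,k\}$. It acts on noises through the first tensor factor.

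\begin{theorem}
\label{thm:network}
For the network~\eqref{eq:network}, fix any analytic class with $M_0\ge\|H_0\|$. Let $\cN$ consist of those noises in it that satisfy $\|\pi_{jk}E(t)\|\le\kappa$ for all $t$ and all edges $j\sim k$. Suppose that $U_*$ is not a tensor product of single-qubit unitaries.
\begin{enumerate}
\item If $\kappa\ge J$, then $U_*$ is not protected.
\item If $0<\kappa<J$, then there are $C,c>0$ such that, for all large $T$,
$$
\exp\Big(-C\,\frac{\log T}{\log\log T}\Big)\le\eps(U_*,T)\le\exp\Big(-c\,\frac{\log T}{\log\log T}\Big).
$$
\end{enumerate}
\end{theorem}

In other words, entangling gates can be protected as long as the noise on an edge is too weak to cancel its coupling, whatever the size of the other noise components. The least time needed for error $\eps$ is then
$$
T(\eps)=(1/\eps)^{\Theta(\log\log(1/\eps))}.
$$
The reason for this rate is roughly the following. Separating the drift from the noise to accuracy $\eps$ requires a polynomial of degree $m\approx\log(1/\eps)$ in the coupling. Since the noise changes, the cancellations must take place within a bounded time window, and an effect of order $m$ in such a window has size about $1/m!$. One therefore needs about $m!$ windows.

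\begin{remark}
We count duration only, not the number of pulses, and we allow no measurements or feedback. For general $G$ we do not determine the best $\kappa$, and the upper bound of Theorem~\ref{thm:threshold} does not match Theorem~\ref{thm:lower}. Throughout, $C,c>0$ and implied constants may change from line to line. They may depend on the system, the gate and the set $\cN$, but never on the individual noise or its bath.
\end{remark}

Section~\ref{sec:orbitope} shows how to realize Lie brackets of the noisy drift. Section~\ref{sec:stable} finds combinations of brackets that are insensitive to the noise and proves Theorem~\ref{thm:threshold}. Theorem~\ref{thm:lower} is proved in Section~\ref{sec:lower} and Theorem~\ref{thm:network} in Section~\ref{sec:applications}. Two lemmas are proved in the appendix.

\section{Pulse group and the orbitope of averaging maps}
\label{sec:orbitope}

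In this section we assume $V_0=\{0\}$. Write $H(t)=H_0\otimes I+E(t)$ for the noisy drift. Since it is unknown, we replace the orbitope of a single Hamiltonian by the orbitope of maps
$$
\cO=\conv\{\Ad_g:g\in G\}\subset\End(\fsu(n)),\qquad \cO_0=\cO\cap(-\cO).
$$
We write $\Phi H$ for $(\Phi\otimes\mathrm{id})H$. Note that $\|\Phi H\|\le\|H\|$ for $\Phi\in\cO$, and that $\Ad_g\cO_0=\cO_0$.

Let $K\subset SU(n)$ be a closed group containing $G$. We call an $\Ad_K$-invariant subspace $\cW\subset\fsu(n)$ a \textit{simple component} for $K$ if its complexification is irreducible and occurs only once in $\mathfrak{sl}(n,\C)$.

\begin{lemma}
\label{lem:orbitope}
\begin{enumerate}
\item $\cO_0$ is a neighborhood of $0$ in the linear span of $\cO$.
\item If $\cW$ is a simple component for $K$ and $w,w'\in\cW$, then the map $Y\mapsto\langle w,Y\rangle w'$ on $\Herm(\C^n)$ is a real linear combination of maps $\Ad_g$ with $g\in K$.
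\item There are $g_1=I,g_2,\dots,g_p\in G$ with $\sum_j\Ad_{g_j}=0$ on $\fsu(n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The group $G$ acts on the span of $\cO$ by left multiplication. A fixed element has its range in $V_0$, so it is zero. By~\cite[Lemma~3.2]{BPT}, an orbitope in a representation without fixed vectors contains $0$ in its interior relative to its span. This gives the first claim.

The span of $\Ad_K$ is a unital algebra closed under transposition, so it equals its double commutant. The representation $\cW$ is nontrivial, hence it occurs only once in $\Herm(\C^n)$ as well. Every element of the commutant therefore preserves $\cW^\perp$ and is a scalar on $\cW$, so it commutes with the map in the second claim.

Seymour and Zaslavsky~\cite{SZ} proved that the mean of a continuous integrable vector-valued function on a path-connected space, with respect to a finite measure of full support, equals its unweighted average over some finite set. The Haar mean of $g\mapsto\Ad_g$ is zero. We take such a set and translate it so that it contains $I$.
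\end{proof}

A \textit{relaxed control} is a measurable map $\Phi:[0,T]\to\cO$, and its propagator solves $i\dot U=(\Phi(t)H(t))U$. Filippov's relaxation holds uniformly in the noise.

\begin{lemma}
\label{lem:relax}
If $M_0,M_1<\infty$, the propagator of a relaxed control is a limit of propagators of strategies of the same duration, uniformly over $\cN(M)$.
\end{lemma}

\begin{proof}
Divide $[0,T]$ into intervals of length $h$. The mean of $\Phi$ over $[t,t+h]$ is a convex combination $\bar\Phi=\sum_l\lambda_l\Ad_{g_l}$. For each $l$ in turn, apply the pulse $g_l^{-1}$, wait for a time $\lambda_lh$, and apply $g_l$. This sequence and the relaxed control both have propagator $I-ih\bar\Phi H(t)+O(h^2)$. The total error is $O(Th)$.
\end{proof}

From now on we build strategies out of relaxed controls and pulses. A \textit{Lie monomial} of degree $k$ is an iterated bracket $q(H)$ of $\Phi_1H,\dots,\Phi_kH$, where $\Phi_i\in\cO_0$. Let $\pi$ be the projection of $\Herm(\C^n\otimes\fB)$ onto $\fsu(n)\otimes\Herm(\fB)$ along $I\otimes\Herm(\fB)$. The complementary projection is the average over $G$, so it has norm $1$, and $\|\pi\|\le2$.

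A group commutator does not by itself produce a Lie monomial, because the noise changes between a step and its intended inverse. The next lemma says that the resulting errors can all be moved to the bath.

\begin{lemma}
\label{lem:monomial}
There are constants $C_0,C_1\ge1$, depending only on $G$, with the following property. For every Lie monomial $q$ of degree $k$ there are a number $c_q\ge e^{-C_0k^3}$ and a step function $\Phi:[0,1]\to\cO_0$ such that the following holds. Suppose that $L\ge1$, that $\|H^{(j)}\|\le L^{j+1}j!$ on $\R$ for $0\le j\le k$, and that $0<C_1L\tau\le1$. Then the propagator $U$ of $\Phi$, rescaled to the interval $[t,t+\tau]$, satisfies
$$
\big\|U-(I\otimes W)\big(I-ic_q\tau^k\,\pi q(H(t))\big)\big\|\le(C_1L\tau)^{k+1}
$$
for some bath unitary $W$ with $\|W-I\|\le C_1L\tau$.
\end{lemma}

The proof is in the appendix. It is a symmetrization argument of the kind used by Sussmann for local controllability~\cite{Sus} and in concatenated decoupling~\cite{KL}.

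\section{Noise-free effective Hamiltonians}
\label{sec:stable}

A \textit{Lie polynomial of size $m$} is a sum $Q=\sum_j\lambda_jq_j$ of at most $e^m$ Lie monomials of degree at most $m$, with $0<\lambda_j\le e^m$. Signs can be absorbed into the monomials because $\cO_0=-\cO_0$.

\begin{definition}
An element $X\in\fsu(n)$ is \textit{$\kappa$-stable} if there is $C$ such that for every integer $d\ge2$ some Lie polynomial $Q$ of size $d^C$ satisfies
$$
\|Q(H)-X\otimes I\|\le e^{-d}
$$
for all baths and all $H\in\fsu(n)\otimes\Herm(\fB)$ with $\|H-H_0\otimes I\|\le\kappa$.
\end{definition}

We will use the following \textit{substitution rule}. Fix finitely many Lie polynomials and finitely many operators $Y\otimes I$ with $Y$ $\kappa$-stable. Suppose that, for every $d$ and uniformly in $H$, the operator $X\otimes I$ is within $e^{-d}$ of a combination of $e^{O(d)}$ brackets of length $O(d)$ in these objects, with coefficients $e^{O(d)}$. Then $X$ is $\kappa$-stable. Indeed, replace each $Y\otimes I$ by a Lie polynomial that approximates it within $e^{-C'd}$. For large $C'$ this adds an error of at most $e^{-d}$, and expanding the brackets gives a size polynomial in $d$. In particular, the $\kappa$-stable elements form a Lie algebra.

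\begin{proposition}
\label{prop:stable}
If $V_0=\{0\}$, $H_0\ne0$ and $\Lie\{H_0,\fg\}=\fsu(n)$, then there is $\kappa>0$ such that every element of $\fsu(n)$ is $\kappa$-stable.
\end{proposition}

The bath operators that appear in $H$ need not commute. On a simple component, however, they can be reduced to a single operator, to which the polynomial approximation idea of Li and Khaneja~\cite{LK} applies.

\begin{lemma}
\label{lem:simple}
Under the hypotheses of Proposition~\ref{prop:stable}, let $K$ be either $G$, or a closed connected group containing $G$ whose Lie algebra consists of $\kappa_0$-stable elements for some $\kappa_0>0$. Then every simple component $\cW$ for $K$ consists of $\kappa$-stable elements for some $\kappa>0$.
\end{lemma}

\begin{proof}
The values of Lie polynomials at $H_0$ form a $G$-invariant Lie algebra, which contains $H_0$ by Lemma~\ref{lem:orbitope}(1). It is a nonzero ideal of $\Lie\{H_0,\fg\}=\fsu(n)$, so it is all of $\fsu(n)$. Choose a unit vector $w\in\cW$ and a Lie polynomial $Q$ with $Q(H_0)=w$, and put
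$$
a=(\langle w,\cdot\rangle\otimes\mathrm{id})\,Q(H)\in\Herm(\fB).
$$
This operator equals $I$ at $H=H_0\otimes I$, and it is Lipschitz in $H$ on bounded sets, uniformly in the bath. For small $\kappa$ we therefore have $a>0$ and $\|I-a^2\|\le1/2$.

By Lemma~\ref{lem:orbitope}(2), for each $w'\in\cW$ the operator $w'\otimes a$ is obtained from $Q(H)$ by a fixed map in the span of $\Ad_K$. If $K=G$, it is thus a Lie polynomial. Otherwise, the span of $\Ad_K$ is the unital algebra generated by the maps $\ad_Y$ with $Y$ in the Lie algebra of $K$, so $w'\otimes a$ is a fixed combination of brackets of $Q$ with stable elements.

Let $(w_i)$ be an orthonormal basis of $\cW$. The positive semidefinite operator $-\sum_i\ad_{w_i}^2$ commutes with $\Ad_K$, so it acts on $\cW$ as a scalar $\mu\ge0$. If $\mu=0$, the elements of $\cW$ commute. The connected group $K$ then preserves each of their joint eigenspaces, which contradicts irreducibility. Hence $\mu>0$ and
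$$
w'\otimes a^{j+2}=-\frac1\mu\sum_i\big[w_i\otimes a,[w_i\otimes a,w'\otimes a^j]\big].
$$
This produces all odd powers of $a$. Finally,
$$
I=a\,(a^2)^{-1/2}=\sum_{j\ge0}\binom{2j}{j}4^{-j}\,a\,(I-a^2)^j .
$$
Truncating after $O(d)$ terms gives error $e^{-d}$, and the substitution rule shows that $w'$ is $\kappa$-stable.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stable}]
Let $v_+$ and $v_-$ be highest and lowest weight vectors of $G$ in $\C^n$. The highest weight space of $\End(\C^n)$ is spanned by the traceless rank-one operator $v_+v_-^\dagger$. This operator generates an irreducible subrepresentation that occurs only once. The subrepresentation contains $v_-v_+^\dagger$ by the action of the Weyl group, so it is closed under adjoints. Its Hermitian part $\cW$ is a simple component for $G$. By Lemma~\ref{lem:simple}, the Lie algebra $\fs=\Lie\cW$ consists of $\kappa$-stable elements for some $\kappa>0$.

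The algebra $\fs$ is a nonzero ideal of $\fs+\fg$. By a theorem of Cartan, see~\cite{GQS}, an irreducible complex subalgebra of $\mathfrak{sl}(n,\C)$ that contains an operator of rank one is either $\mathfrak{sl}(n,\C)$ or the Lie algebra of a symplectic form. So $\fs+\fg$ is simple, and $\fs\supset\fg$. If $\fs=\fsu(n)$, we are done. Otherwise $n\ge4$ and $\fs$ is the Lie algebra of a compact symplectic group $K\supset G$. The complexification of $\fs^\perp$ is then the irreducible representation on the traceless part of $\bigwedge^2\C^n$, whose dimension is smaller than that of $\fs$. Thus $\fs^\perp$ is a simple component for $K$, and a second application of Lemma~\ref{lem:simple} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
Assume (1). If $H_0=0$, then $G=SU(n)$ and every gate is a pulse. Otherwise take $\kappa$ from Proposition~\ref{prop:stable} and write $U_*=e^{-iX}$ with $X\in\fsu(n)$. Given $d$, choose $Q=\sum_j\lambda_jq_j$ of integer size $m$, with $d\le m\le d^C$, such that
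\begin{equation}
\label{eq:Qclose}
\|\pi Q(H(t))-X\otimes I\|\le2e^{-d}
\end{equation}
for all $t$ and all noises in the class. Choose $L\ge1$ with $\|H^{(j)}\|\le L^{j+1}j!$ for $j\le m$ throughout the class.

Let $\ell$ be a large integer and $\nu=1/\ell$. Define $\tau_j$ by $c_{q_j}\tau_j^{\deg q_j}=\nu\lambda_j$. Then
$$
\tau_j\le\tau_*:=\big(\nu e^{m+C_0m^3}\big)^{1/m},\qquad \nu\le\tau_* ,
$$
as soon as $\tau_*\le1$. A \textit{round} consists of the controls of Lemma~\ref{lem:monomial} for all the $q_j$, run one after another for the times $\tau_j$. It lasts at most $e^m\tau_*$.

We multiply the expressions given by that lemma and simplify the product in four steps. We drop the remainders, move the bath unitaries to the left, evaluate every $q_j$ at the starting time $t$ of the round, and drop products of two or more terms $\nu\lambda_j\pi q_j$. We have $\|q_j\|\le(2L)^m$ and $\|\frac{d}{dt}q_j\|\le m(2L)^{m+1}$. Hence, with $B=(2L)^{Cm}e^{Cm^3}$ for a suitable $C$, each step changes the product by at most $\nu B\tau_*$, provided $B\tau_*\le1$. By~\eqref{eq:Qclose}, the propagator of the round is
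$$
(I\otimes W)\big(I-i\nu\,\pi Q(H(t))\big)+O(\nu B\tau_*)=e^{-i\nu X}\otimes W+O\big(\nu e^{-d}+\nu B\tau_*\big).
$$
Take the least $\ell$ with $B\tau_*\le e^{-d}$. Then $\ell$ rounds perform $U_*$ with error $O(e^{-d})$ in time at most $\ell$, which proves (2). For an analytic class $L$ does not depend on $m$, so $\log\ell=O(m^4)$ is polynomial in $d$. This gives the stated rate.

Clearly (2) implies (3). Assume (3), and let $Y\in V_0$ and $R_s=e^{-isY}$. For small $s$ the constant classical noise $E=R_sH_0R_s^\dagger-H_0$ belongs to the class. Since $R_s$ commutes with $G$, every strategy has $U_E=R_sU_0R_s^\dagger$. So for a protected gate, $R_sU_*R_s^\dagger$ equals $U_*$ up to an $n$-th root of unity, which is $1$ by continuity. Thus $Y$ commutes with every gate, and $Y=0$. The algebra $\Lie\{H_0,\fg\}$ is now irreducible and traceless, hence semisimple, and it generates a closed subgroup. This subgroup contains every noise-free propagator, and therefore every gate up to a root of unity. So it is $SU(n)$.
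\end{proof}

\section{The cost of protection}
\label{sec:lower}

In this section we prove Theorem~\ref{thm:lower}. The idea is that a strategy which does not notice a small change of the drift in a time window also does not notice its complete removal there. Removing the drift in one window after another leaves a pulse.

Fix a strategy of duration at most $T$ with worst-case error $\eps$. We may assume that $\eps$ is smaller than any given constant. Let $g(t)\in G$ be the propagator of the controls and pulses alone. Put $A(t)=\ad(\Ad_{g(t)^{-1}}H_0)$ while the strategy runs, and $A(t)=0$ at all other times. This is a skew-symmetric operator on $\fsu(n)$ of norm at most $L:=2\|H_0\|+1$.

For a real function $f$, let $P(f)$ be the propagator of $\dot P=fAP$ over the whole line. It is an orthogonal matrix. Under the noise $bH_0$, the strategy acts on $\fsu(n)$ by $\Ad_{g(T)}P(1+b)$. Define the \textit{response}
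$$
\rho(b)=\|P(1+b)-P(1)\| ,
$$
and call $b$ \textit{admissible} if $bH_0$ is in the class. Let $\Delta>0$ be the distance from $\Ad_{U_*}$ to $\Ad_G$. Then
\begin{equation}
\label{eq:basic}
\rho(b)\le4\eps\ \text{ for admissible } b,\qquad \Delta\le2\eps+\|P(1)-I\| .
\end{equation}
Let $P_t$ be the propagator for $f=1$ up to time $t$, and put $B(t)=P_t^{-1}A(t)P_t$. Then $\Psi(b)=P(1)^{-1}P(1+b)$ is the propagator of $\dot\Psi=bB\Psi$, and $\rho(b)=\|\Psi(b)-I\|$. In particular, $\rho$ is $L$-Lipschitz for the $L^1$ norm of $b$.

\begin{lemma}
\label{lem:sum}
Let $b_1,\dots,b_r$ be supported in intervals with disjoint interiors. If $\rho(\sum_{j\in S}b_j)\le\eps'\le1/(4n^4)$ for every subset $S$, then $\sum_j\rho(b_j)\le4n^4\eps'$.
\end{lemma}

\begin{proof}
Number the intervals from left to right. Put $D_j=\Psi(b_j)-I$ and $R=\sum_j\|D_j\|$. The identity
$$
\Psi\Big(\sum_{j\in S}b_j\Big)-I=\sum_{j\in S}D_j\,\Psi\Big(\sum_{i\in S,\ i<j}b_i\Big)
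$$
gives $\|\sum_{j\in S}D_j\|\le\eps'(1+R)$. Fix a matrix entry, and take for $S$ first the indices where this entry of $D_j$ is positive and then those where it is negative. Summing over the fewer than $n^4$ entries gives $R\le2n^4\eps'(1+R)$, and the claim follows.
\end{proof}

Fix a window length $w\ge1$ and a measurable function $\sigma:\R\to[0,1]$ that is $0$ on $(-\infty,0]$ and $1$ on $[w,\infty)$. Put
$$
\sigma_j(t)=\sigma(t-jw),\qquad\chi_{j,l}=\sigma_j-\sigma_{j+l},\qquad j\in\Z,\quad l\in\{1,2\}.
$$
The function $\chi_{j,l}$ has values in $[0,1]$ and support in $I_j=[jw,(j+3)w]$. At most $T+4$ of the intervals $I_j$ meet $[0,T]$, and the others contribute nothing below.

\begin{lemma}
\label{lem:telescope}
$\|P(1)-I\|\le\sum_{j,l}\rho(-\chi_{j,l})$.
\end{lemma}

\begin{proof}
Let $F_j$, $F_j^\downarrow$ and $F_j^\uparrow$ be the propagators of $\dot P=fAP$ over $[jw,(j+1)w]$ for $f=1$, $f=1-\sigma_j$ and $f=\sigma_j$. For $f=0$ the propagator is $I$. Therefore
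$$
\rho(-\chi_{j+1,1})=\|F_{j+2}^\uparrow F_{j+1}^\downarrow-F_{j+2}F_{j+1}\|,\qquad
\rho(-\chi_{j,2})=\|F_{j+2}^\uparrow F_j^\downarrow-F_{j+2}F_{j+1}F_j\| .
$$
The sum of these two numbers bounds $\|F_{j+1}^\downarrow F_j-F_j^\downarrow\|$. This is the distance between consecutive terms of the sequence $F_j^\downarrow F_{j-1}F_{j-2}\cdots$, which equals $I$ for $j<0$ and $P(1)$ for large $j$.
\end{proof}

Let $\chi$ be one of the $\chi_{j,l}$. For real $z$, let $\Psi_z(t)$ be the propagator of $\dot\Psi=z\chi B\Psi$ up to time $t$, and put
$$
B_z=\chi\,\Psi_z^{-1}B\,\Psi_z,\qquad
R_k(\chi)=\sup_{|z|\le1}\Big\|\int_{t_1<\dots<t_k}B_z(t_k)\cdots B_z(t_1)\,dt\Big\| .
$$

\begin{lemma}
\label{lem:extrapolate}
For $0<\eta\le1$ and every integer $m\ge1$,
$$
\rho(-\chi)\le\Big(\frac{2e}{\eta}\Big)^m\sum_{k=0}^m\rho\Big(-\frac{k\eta}{m}\chi\Big)+R_{m+1}(\chi).
$$
\end{lemma}

\begin{proof}
Interpolate $z\mapsto\Psi(z\chi)-I$ at the points $-k\eta/m$ and evaluate at $z=-1$. Each of these points is within distance $1$ of $-1$. So the Lagrange weights are at most $(m/\eta)^m/(k!(m-k)!)\le(2e/\eta)^m$ in absolute value. The interpolation error is at most the supremum on $[-1,0]$ of the norm of the derivative of order $m+1$, divided by $(m+1)!$. By the Dyson expansion around $z$, this is at most $R_{m+1}(\chi)$.
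\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(1)]
There are $r\ge1$ and $\eta_0>0$ such that every smooth $b$ with
\begin{equation}
\label{eq:Cr}
\max_{0\le k\le r}\sup_t|b^{(k)}(t)|\le\eta_0
\end{equation}
is admissible. Take $w=1$ and a smooth $\sigma$. Let $\rho_j$ be the supremum of $\rho(b)$ over the smooth functions supported in $I_j$ that satisfy~\eqref{eq:Cr}. A sum of such functions over distinct indices in one residue class modulo $3$ again satisfies~\eqref{eq:Cr}. So~\eqref{eq:basic} and Lemma~\ref{lem:sum} give
\begin{equation}
\label{eq:sumrho}
\sum_j\rho_j\le C\eps .
\end{equation}

Let $\alpha_j$ be the maximum of $\|\int_t^{t'}B\|$ over $[t,t']\subset I_j$. We claim that $\alpha_j^{r+1}\le C\rho_j$. Suppose $\alpha_j>0$, take a maximizing interval, and put $h=\alpha_j/(4L)$. Then $h<1$ and $t'-t\ge4h$. Choose a smooth $\varphi$ with values in $[0,1]$, supported in $[t,t']$, equal to $1$ on $[t+h,t'-h]$, and with $|\varphi^{(k)}|\le Ch^{-k}$ for $k\le r$. For $s=ch^r$ with a small constant $c$, the function $s\varphi$ satisfies~\eqref{eq:Cr}, and
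$$
\rho(s\varphi)\ge s\Big\|\int\varphi B\Big\|-\frac{(3Ls)^2}{2}\ge\frac{s\alpha_j}{2}-\frac{(3Ls)^2}{2}\ge\frac{s\alpha_j}{4}.
$$
The last step uses $s\le c\alpha_j/(4L)$. This proves the claim.

For $|z|\le1$, the functions $\chi_{j,l}$ and $\Psi_z$ have bounded Lipschitz constants. Integration by parts shows that the integral of $B_z$ over any interval has norm at most $C\alpha_j$. In $R_{2r+2}$ we fix the variables of even index and integrate those of odd index, each of which then ranges over its own interval. This gives
$$
R_{2r+2}(\chi_{j,l})\le(C\alpha_j)^{r+1}(3L)^{r+1}\le C\rho_j .
$$
Apply Lemma~\ref{lem:extrapolate} with $m=2r+1$ and with $\eta$ so small that all $\eta\chi_{j,l}$ satisfy~\eqref{eq:Cr}. We get $\rho(-\chi_{j,l})\le C\rho_j$. Lemma~\ref{lem:telescope}, \eqref{eq:basic} and~\eqref{eq:sumrho} now give $\Delta\le C\eps$, where $C$ does not depend on $T$.
\end{proof}

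\begin{proof}[Proof of Theorem~\ref{thm:lower}(2)]
For large $T$ put
$$
w=\frac{4}{\Lambda}\sqrt{\log T},\qquad m=\Big\lceil\frac{3\log T}{\log\log T}\Big\rceil .
$$
Let $\varphi$ be the Gaussian density with mean $w/2$ and variance $\Lambda^{-2}$. The Cauchy--Schwarz inequality for Hermite polynomials gives $\int|\varphi^{(k)}|\le\Lambda^k\sqrt{k!}$. Fix $\eta\in(0,1]$ with $\eta\|H_0\|\le M_0$. Then $z\,\varphi*\mathbf 1_F$ is admissible for every measurable $F\subset\R$ and every real $z$ with $|z|\le\eta$.

On $(0,w)$, let $\sigma$ coincide with $\varphi*\mathbf 1_{[0,\infty)}$. On the whole line these two functions differ in $L^1$ by at most $Ce^{-\Lambda^2w^2/8}=CT^{-2}$. Hence $\chi_{j,l}$ is within $CT^{-2}$ of $\varphi*\mathbf 1_{[jw,(j+l)w]}$. Fix $l$, a number $z$ with $|z|\le\eta$, and a residue class modulo $3$. A sum of $z\chi_{j,l}$ over at most $T+4$ indices in that class is then within $C/T$ of an admissible function, so its response is at most $4\eps+C/T$. Lemma~\ref{lem:sum} gives
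$$
\sum_{j,l}\rho(z\chi_{j,l})\le C(\eps+1/T).
$$
We also have
$$
R_{m+1}(\chi_{j,l})\le\frac{(3Lw)^{m+1}}{(m+1)!}\le\Big(\frac{3eLw}{m+1}\Big)^{m+1}=T^{-3/2+o(1)}.
$$
By~\eqref{eq:basic} and Lemmas~\ref{lem:telescope} and~\ref{lem:extrapolate},
$$
\Delta\le2\eps+C(m+1)(2e/\eta)^m(\eps+1/T)+T^{-1/2+o(1)} .
$$
Since $(2e/\eta)^m=T^{o(1)}$, this forces $\eps\ge e^{-Cm}$ for large $T$.
\end{proof}

\section{Applications}
\label{sec:applications}

\subsection{Baths with a time-independent Hamiltonian}
\label{sec:autonomous}

Consider the drift $H_0\otimes I+I\otimes H_B+H_{int}$ with $H_{int}\in\fsu(n)\otimes\Herm(\fB)$. Passing to the interaction picture changes the propagator by a bath unitary and gives~\eqref{eq:system} with
\begin{equation}
\label{eq:autonomous}
E(t)=e^{itH_B}H_{int}e^{-itH_B},\qquad\|E^{(k)}\|=\|\ad_{H_B}^kH_{int}\|\le(2\|H_B\|)^k\|H_{int}\| .
\end{equation}
Suppose that condition (1) of Theorem~\ref{thm:threshold} holds. Then for every gate, every accuracy and every bound on $\|H_B\|$, a single strategy works for all baths with $\|H_{int}\|\le\kappa$. It is enough to bound the commutators in~\eqref{eq:autonomous}. This covers a system coupled to a bounded number of sites of an arbitrarily large spin lattice with bounded finite-range interactions, where the commutators grow at most like $\Lambda^kk!$.

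Conversely, Theorem~\ref{thm:lower} remains true if the class is restricted to its members of the form~\eqref{eq:autonomous}. Each admissible function $b$ used in the proof can be made periodic, with the same bounds and an arbitrarily small change on $[0,T]$. For periodic $b$, let $\Pi$ be the projection of $L^2$ of the circle onto the trigonometric polynomials of degree at most $d$. Take its range as the bath, with $H_B=-i\,d/dx$ and $H_{int}=H_0\otimes\Pi b\Pi$. Then $E(t)=H_0\otimes\Pi\,b(\cdot+t)\,\Pi$ lies in the class. As $d\to\infty$, the propagators and their adjoints converge strongly to multiplication by those of the classical noises $b(x+\cdot)H_0$. The bound
$$
\|U_E(Y\otimes\Pi)U_E^\dagger-U_*YU_*^\dagger\otimes\Pi\|\le2\eps\|Y\|
$$
passes to the limit. By continuity in $x$ it gives~\eqref{eq:basic} with $\eps$ replaced by $C\eps$, which is all that the proof uses. Here $\|H_B\|$ grows with $d$. We do not claim the lower bounds under a fixed bound on $\|H_B\|$.

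\subsection{Qubit networks with $X,Y$ controls}
\label{sec:network}

We now prove Theorem~\ref{thm:network}. The pulse group consists of the tensor products of elements of $SU(2)$. We have $V_0=\{0\}$, and each $V_{j,k}$ is a simple component. The coupling on an edge has eigenvalues $\pm\beta\pm\gamma\pm\delta$ with an odd number of minus signs, so its norm is $J$.

If $\kappa\ge J$, the constant noise $E=-H_0$ belongs to $\cN$. Under this noise every strategy produces an element of $G$, which proves the first part. If $0<\kappa<J$, the proof of Theorem~\ref{thm:lower}(2) with $\eta=\kappa/J$ uses only noises in $\cN$ and gives the lower bound. It remains to prove the upper bound. The construction of Section~\ref{sec:stable} is too slow for this, and we use a different one.

Fix an edge $j\sim k$, and let $\xi$ be a unit eigenvector of $\pi_{jk}H_0$ with eigenvalue $\pm J$. Define $\phi(Y)=\pm J^{-1}\xi^\dagger(\pi_{jk}Y)\xi$, with the same sign. Then
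$$
a(t):=(\phi\otimes\mathrm{id})H(t)=I+b(t),\qquad\|b(t)\|\le\kappa/J<1 .
$$
By Lemma~\ref{lem:orbitope} there is $u_0\in(0,1]$ such that the map $Y\mapsto u\,\phi(Y)Z_jZ_k$ belongs to $\cO$ for $|u|\le u_0$. Relaxed controls therefore realize the Hamiltonian $u(t)\,Z_jZ_k\otimes a(t)$ for any measurable $u$ with $|u|\le u_0$. With $\Pi_\pm=(I\pm Z_jZ_k)/2$, its propagator is
$$
U(t)=\Pi_+\otimes U_+(t)+\Pi_-\otimes U_-(t),\qquad i\dot U_\pm=\pm u\,a\,U_\pm,\quad U_\pm(0)=I.
$$

Choose $\kappa/J<\eta_1<\eta_2<1$. Since $\|b^{(r)}\|\le C\Lambda^rr!$, there is $\tau\in(0,1]$, independent of the noise, such that $b$ extends holomorphically to a neighborhood of the disc $|t|\le2\tau$, with $\|b\|\le\eta_1$ on this disc. We construct a block of duration $\tau$ starting at time $0$. The set $\cN$ is invariant under time translation, so the block can be used at any time. Let $m$ be a large integer and put
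$$
D=m^2,\qquad\tau_1=\tau\sin^2\frac{\pi}{4D}.
$$
Note that $\tau_1$ is of order $m^{-4}$. The first lemma says that whatever is done on $[0,\tau_1]$ can be undone, up to a bath unitary, in the rest of the block.

\begin{lemma}
\label{lem:close}
Every measurable $u:[0,\tau_1]\to[-u_0,u_0]$ has an extension to $[0,\tau]$, with the same bound and independent of the noise, such that $\|U_+(\tau)-U_-(\tau)\|\le C2^{-D}$.
\end{lemma}

This is essentially the generalized form of Uhrig's sequence~\cite{Uhrig} found by Yang and Liu~\cite{YL}. We prove it in the appendix. On the initial interval we take a linear ramp,
$$
u(t)=u_0\Big(1-\frac{2t}{\tau_1}\Big),\qquad 0\le t\le\tau_1,
$$
and we put $F(t)=U_+(t)^{-1}U_-(t)$. The second lemma is the main step. It is important that the weights in it are real, because they will be pulse angles.

\begin{lemma}
\label{lem:read}
For large $m$ there are finitely many times $t_l\in[0,\tau_1]$ and real weights $c_l$, independent of the noise, such that
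$$
\sum_l|c_l|\le m^{7m},\qquad\Big\|\sum_lc_lF(t_l)-iI\Big\|\le Ce^{-cm}.
$$
\end{lemma}

\begin{proof}
Write $t=\tau_1/2+y$ and
$$
s=\int_0^tu=\frac{u_0\tau_1}{4}-\frac{u_0y^2}{\tau_1}.
$$
Then $F(t)=e^{2is}\tilde F(y)$, where $\tilde F$ is defined like $F$ with $b$ in place of $a$. For constant noise, $\tilde F=e^{2isb}$ would be a function of $s$ of exponential type at most $2\eta_1$. We first construct a substitute for this function.

Continue $\tilde F$ holomorphically to $|y|\le\tau$, using the linear formula for $u$. Along the path formed by the segments from $t=0$ to $\tau_1/2$ and from there to $\tau_1/2+y$, we have
$$
\int|u|\,|dt|=\frac{u_0\tau_1}{4}+\frac{u_0|y|^2}{\tau_1}\le|s|+\frac12 .
$$
Gronwall's inequality, applied to both factors of $\tilde F$, gives $\|\tilde F(y)\|\le Ce^{2\eta_1|s|}$. Now put
\begin{equation}
\label{eq:f}
f(s)=\Big(\frac12-\frac{\tau_1}{4y}\Big)\tilde F(y)+\Big(\frac12+\frac{\tau_1}{4y}\Big)\tilde F(-y).
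\end{equation}
The right side is even in $y$ and has a removable singularity at $y=0$. So it is a holomorphic function of $s$ on the disc $|s|\le u_0\tau^2/(2\tau_1)$, whose radius is of order $m^4$. Taking $y=\tau_1/2$ gives $f(0)=F(0)=I$. For $|s|\ge1$ we have $|y|^2\ge3\tau_1/4$, so the coefficients in~\eqref{eq:f} are bounded. With the maximum principle for $|s|\le1$, this gives $\|f(s)\|\le Ce^{2\eta_1|s|}$ on the whole disc. Cauchy's estimate on the circle of radius $r/(2\eta_1)$ yields
\begin{equation}
\label{eq:cauchy}
\|f^{(r)}(0)\|\le C\sqrt r\,(2\eta_1)^r,\qquad1\le r\le m .
\end{equation}

By the Bernstein--Walsh theorem~\cite[Section~6.3]{Ran}, a function holomorphic near a compact set with connected complement is approximated on it by polynomials with an error exponentially small in the degree. So there is a polynomial $p$ of degree at most $m$ with $|p(z)\mp1|\le Ce^{-cm}$ on the discs $|z\mp1|\le\eta_2$. After symmetrizing, $p$ is odd and real. Write $p(1+z)=1+\sum_{r=0}^mp_rz^r$. Then $|p_r|\le Ce^{-cm}\eta_2^{-r}$, and in particular the coefficients of $p$ are at most $C^m$. Consider the functional
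$$
\lambda(\psi)=i\,\Big[p\Big(\frac1{2i}\frac{d}{ds}\Big)\psi\Big](0).
$$
Since $p$ is odd, $\lambda$ is a \emph{real} combination of derivatives at $0$. By~\eqref{eq:cauchy} and $\eta_1<\eta_2$,
\begin{equation}
\label{eq:lambda}
\lambda(e^{2is}f)=iI+i\sum_{r=0}^mp_r(2i)^{-r}f^{(r)}(0)=iI+O(e^{-cm}).
\end{equation}

It remains to replace derivatives by values. Put $s_1=3u_0\tau_1/16$. Markov's inequality says that differentiation has norm at most $2(2m)^2/s_1\le Cm^6$ on real polynomials of degree at most $2m$, with the supremum norm on $[0,s_1]$. So $\lambda$ has norm at most $(Cm^6)^m$ on this finite-dimensional space. It is therefore given there by a formula $\lambda(\psi)=\sum_l c_l'\psi(s_l)$ with $s_l\in[0,s_1]$, real $c'_l$, and $\sum_l|c'_l|\le(Cm^6)^m$. By linearity the formula also holds for matrix-valued polynomials.

The function $e^{2is}f$ is bounded on the unit disc. On $[0,s_1]$ it therefore differs from its Taylor polynomial of degree $2m$ by at most $Cs_1^{2m}\le(Cm^{-8})^m$, and $\lambda$ takes the same value on both. By~\eqref{eq:lambda},
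$$
\sum_lc_l'\,e^{2is_l}f(s_l)=iI+O(e^{-cm})+O\big((Cm^{-2})^m\big).
$$
Each $s_l$ corresponds to some $y\in[\tau_1/4,\tau_1/2]$. By~\eqref{eq:f}, $e^{2is_l}f(s_l)$ is a real combination of $F(\tau_1/2+y)$ and $F(\tau_1/2-y)$, with coefficients whose absolute values sum to at most $2$. This gives the required times and weights.
\end{proof}

The block consists of the ramp, its extension from Lemma~\ref{lem:close}, and the pulses $e^{-i\nu c_lX_j}$ at the times $t_l$, where $\nu$ is a small real number. Its propagator is the time-ordered product
$$
U(\tau)\prod_l\exp\big(-i\nu c_l\,U(t_l)^\dagger X_jU(t_l)\big).
$$
Since $X_j$ anticommutes with $Z_jZ_k$, we have
$$
U(t)^\dagger X_jU(t)=\Pi_+X_j\otimes F(t)+\Pi_-X_j\otimes F(t)^\dagger .
$$
By Lemma~\ref{lem:read}, the sum of these operators with the weights $c_l$ is within $Ce^{-cm}$ of $i(\Pi_+-\Pi_-)X_j\otimes I=-Y_jZ_k\otimes I$. By Lemma~\ref{lem:close}, $U(\tau)$ is within $C2^{-m^2}$ of $I\otimes U_+(\tau)$. So the propagator of the block is
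$$
e^{i\nu Y_jZ_k}\otimes U_+(\tau)+O\big(|\nu|e^{-cm}+\nu^2m^{14m}+2^{-m^2}\big).
$$
For a fixed angle $\theta$, repeat the block $m^{15m}$ times with $\nu=\theta m^{-15m}$. This performs $e^{i\theta Y_jZ_k}$ with error $O(e^{-cm})$ in time at most $m^{15m}$.

Since $\Gamma$ is connected, $\fg$ and the operators $Y_jZ_k$ for $j\sim k$ generate $\fsu(2^N)$. So $U_*$ is a finite product of pulses and gates $e^{i\theta Y_jZ_k}$~\cite{JS}, and it can be performed with error $O(e^{-cm})$ in time $O(m^{15m})$. Taking $m=\lfloor\log T/(16\log\log T)\rfloor$ completes the proof of Theorem~\ref{thm:network}.

\section*{Appendix A: Proof of Lemmas~\ref{lem:monomial} and~\ref{lem:close}}

\begin{proof}[Proof of Lemma~\ref{lem:monomial}]
A \textit{scheme} is a family of step functions $x\mapsto s_{\iota(x)}\Phi(x)$ on $[0,1]$, indexed by $s\in\R^k$, where $\iota(x)\in\{1,\dots,k\}$ and $\Phi(x)\in\cO_0$. Run a scheme on $[t,t+\tau]$, and let $\Omega_m(s,t)$ be the Taylor coefficient of $\tau^m$ in $i\log U$. By the Dyson expansion, $\Omega_m$ is a polynomial in $s$ of degree at most $m$. Its terms of degree exactly $m$ contain no derivatives of $H$, so they can be computed with $H$ frozen at time $t$.

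For $s\in\{\pm1\}^k$ write
$$
\Omega_m=\sum_{S\subset[k]}s^S\,\Omega_{m,S},\qquad s^S=\prod_{i\in S}s_i,\qquad [k]=\{1,\dots,k\}.
$$
Then $\Omega_{m,[k]}=0$ for $m<k$, and $\Omega_{k,[k]}$ is the coefficient of the monomial $s_1\cdots s_k$ in the polynomial $\Omega_k$.

Start with the iterated group commutator of the steps $s_i\Phi_i$, bracketed like $q$. Here a sequence is inverted by reversing its order and its signs. This scheme has $\ell\le4^k$ steps, to which we give equal lengths. It satisfies $\Omega_{k,[k]}=\ell^{-k}q$, and it has the following property:
\begin{center}
$(*)$\quad for frozen $H$, the propagator is $I$ whenever some $s_i$ is zero.
\end{center}

Take $g_1,\dots,g_p$ from Lemma~\ref{lem:orbitope}(3). Consider the $r=p2^{k-1}$ pairs $(j,\sigma)$, where $\sigma\in\{\pm1\}^k$ satisfies $\sigma^{[k]}=1$ if $j=1$ and $\sigma^{[k]}=-1$ if $j\ge2$. To \textit{symmetrize} a scheme, concatenate $r$ copies of it of equal length. In the copy $(j,\sigma)$, replace $s_i$ by $\sigma_is_i$ and $\Phi$ by $\Ad_{g_j}\Phi$. On $\fsu(n)$ we have
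\begin{equation}
\tag{A.1}\label{eq:characters}
\sum_{(j,\sigma)}\sigma^S\Ad_{g_j}=
\begin{cases}
2^k\,\mathrm{id},&S=[k],\\
0,&S\ne[k].
\end{cases}
\end{equation}
For $S=\emptyset$ and $S=[k]$ this follows from $g_1=I$ and $\sum_j\Ad_{g_j}=0$. For all other $S$, the sum over $\sigma$ vanishes for each $j$.

Symmetrization preserves $(*)$. By $(*)$, the logarithm of each copy with frozen $H$ starts at order $\tau^k$, so the coefficients of order $k$ simply add. By~\eqref{eq:characters}, symmetrization thus multiplies $\pi\Omega_{k,[k]}$ by $(2/r)^k$.

Now let $1\le m\le k$, and suppose that $\pi\Omega_1=\dots=\pi\Omega_{m-1}=0$ for all $t$ and all $s\in\{\pm1\}^k$. Expand the symmetrized scheme by the Baker--Campbell--Hausdorff formula, and expand the starting times of the copies around $t$. Up to order $\tau^m$ we obtain
$$
(\tau/r)^m\sum_{(j,\sigma)}\Ad_{g_j}\Omega_m(\sigma s,t),
$$
together with terms built from $\Omega_1,\dots,\Omega_{m-1}$ and their time derivatives. The latter act on the bath only. So the new scheme satisfies the same hypothesis, and by~\eqref{eq:characters} it has $\pi\Omega_{m,S}=0$ for all $S\ne[k]$. After $k$ symmetrizations we set $s=(1,\dots,1)$ and obtain
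$$
\pi\Omega_m=0\quad(m<k),\qquad\pi\Omega_k=c_q\,\pi q,\qquad c_q=\ell^{-k}(2/r)^{k^2}\ge e^{-C_0k^3}.
$$

To bound the remainder, replace $H$ by its Taylor polynomial of degree $k-1$ at $t$. This changes $U$ by at most $(L\tau)^{k+1}$ and does not change $\Omega_1,\dots,\Omega_k$. The new propagator is holomorphic in $\tau$, and it is within $e^{1/5}-1<1/4$ of $I$ for $|\tau|\le1/(10L)$. By Cauchy's estimate, the coefficient of $\tau^m$ in its logarithm has norm at most $(10L)^m$. For real $0<\tau\le1/(20L)$ it follows that
$$
U=\exp\big(-i(I\otimes K+Y)\big)+O\big((10L\tau)^{k+1}\big),
$$
with an absolute implied constant. Here $K$ is Hermitian, $\|K\|\le20L\tau$, and $Y=c_q\tau^k\pi q$ satisfies $\|Y\|\le2(10L\tau)^k$. The exponential differs from $(I\otimes e^{-iK})(I-iY)$ by at most $\|K\|\|Y\|+\|Y\|^2$. The lemma follows with $W=e^{-iK}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:close}]
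Put $t(\theta)=\tau\sin^2(\theta/2)$ for $0\le\theta\le\pi$, so that $\tau_1=t(\pi/(2D))$. Define $v$ on $[0,\pi/2]$ by $v(D\theta)=u(t(\theta))$. Extend it to almost all of $\R$ by $v(\pi-x)=v(x)$ and $v(x+\pi)=-v(x)$, and define $u$ on $[0,\tau]$ by the same formula $u(t(\theta))=v(D\theta)$. The Fourier series of $v$ contains only the functions $\sin rx$ with $r$ odd.

For complex $\zeta$ with $|\zeta|\le2\tau$, consider
$$
i\frac{dU_\pm}{d\theta}=\pm\frac\zeta2\,\sin\theta\;v(D\theta)\;a\big(\zeta\sin^2(\theta/2)\big)\,U_\pm,\qquad U_\pm|_{\theta=0}=I,
$$
and let $R(\zeta)$ be $U_+-U_-$ at $\theta=\pi$. The quantity to be bounded is $R(\tau)$. The function $R$ is holomorphic and bounded by $2e^4$. By the Schwarz lemma, it suffices to show that $R$ vanishes to order $D$ at $0$.

Only the terms of odd order $p$ in the Dyson series contribute to $R$. Expand $a$ in its Taylor series. The term of degree $d$ contributes $\zeta^{d+1}$ times $\sin\theta\sin^{2d}(\theta/2)$, which is a combination of the functions $\sin q\theta$ with $q\le d+1$. Next expand $v$ in its Fourier series, which is allowed because iterated integrals are continuous multilinear forms on $L^2$. The coefficients of $\zeta^j$ with $j<D$ then become limits of combinations of the integrals
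\begin{equation}
\tag{A.2}\label{eq:cosines}
\int_{0<\theta_1<\dots<\theta_p<\pi}\ \prod_{i=1}^p\cos(k_i\theta_i)\,d\theta,\qquad k_i=r_iD+q_i,
\end{equation}
where $p$ and all $r_i$ are odd, and the integers $q_i$ satisfy $\sum_i|q_i|<D$. In particular, every $k_i$ is a nonzero integer.

Following~\cite{YL}, we show by induction on $p$ that~\eqref{eq:cosines} vanishes. This is clear for $p=1$. For $p\ge3$, integration over $\theta_1$ and $\theta_2$ gives a combination of $1$ and $\cos((k_1\pm k_2)\theta_3)$. Multiplying by $\cos(k_3\theta_3)$ gives cosines with frequencies $k_3$ and $k_3\pm k_1\pm k_2$. Each of these is an odd multiple of $D$ plus an integer of absolute value at most $|q_1|+|q_2|+|q_3|$. So the result is a combination of integrals of the form~\eqref{eq:cosines} with $p-2$ variables, and these vanish.
\end{proof}

\end{document}
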